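\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}

\title{Horizon-Independent, Reward-Affine Liftings of the Disjunctive Bound
for Stochastic Dynamic Programs Need Exponential Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State aggregation gives two bounds on the value of a Markov decision process. The upper bound solves a linear program. The lower bound solves a disjunctive program and is the value of a turn-based stochastic game. We ask whether auxiliary variables can turn the second program into a convex one of moderate size. We allow $K$ variables that are arbitrary Borel functions of the values and of the disjunctive choices. We impose every valid linear inequality in these variables whose coefficients are affine in the rewards; this includes semidefinite and other conic constraints. For a family of problems with $M$ partitions and $20$ state--control pairs per partition, we prove that $K$ must be $2^{\Omega(M)}$ if the variables are fixed before the rewards and the discount factor. With fewer variables, every discount factor close enough to one admits rewards for which the exact bound is nearly $1$ and the relaxed bound is nearly the trivial value $0$. Complete enumeration attains $2^{O(M)}$, so the order of the exponent is optimal. The order of the choices also matters: $O(M)$ variables give any prescribed accuracy if the horizon is bounded in advance. When the variables are polynomial in the values, of degree at most a small multiple of $M$, the lower bound holds with data of polynomial bit length.
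\end{abstract}

\section{Introduction}

The use of linear programming (LP) for dynamic programs goes back to Manne \cite{Manne}. The formulation has two attractive features. The same variables serve for all rewards and all discount factors, and the rewards enter the constraints affinely. Both features survive when the value function is restricted to the span of a few basis functions \cite{SS,dFVR}. The restricted LP then gives an upper bound on the optimal discounted reward of a Markov decision process (MDP).

A guarantee of performance requires a lower bound. Park, Kalyanam, Darbha, Chandler and Pachter \cite{Park} derived both bounds from a division of the state space into $M$ sets, which we follow them in calling partitions. Their upper bound is an LP in $M$ variables. Their lower bound is a \emph{disjunctive} program, in which one state must be selected for each partition and control. They reduce it to an LP for a perimeter patrol problem, using an ordering of the states. For general problems they point to the lifting and cutting plane methods of Balas \cite{Balas}. This leaves two questions:
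\begin{enumerate}
\item Can auxiliary variables make the lower bound a convex program of moderate size, with the two features of the classical LP?
\item If the standard products of variables do not achieve this, can some other choice of functions do so, at least approximately?
\end{enumerate}

These questions reach beyond aggregation. The disjunctive program computes the value of a turn-based stochastic game \cite{Shapley}, played between the controller and an opponent who selects the states. Every discounted turn-based game arises in this way. The use of games to bound an aggregated MDP is also familiar in verification \cite{KNP}. We are therefore asking whether the LP of an MDP has an analogue for two players.

Earlier negative results for games concern particular algorithms or formulations \cite{Condon,HIJ}. In the other direction, exponentiating the values leads to small linear or semidefinite programs with enormous or nonarchimedean coefficients \cite{Schewe,AGS}, and to a reduction to semidefinite feasibility \cite{BLS}. A quasipolynomial algorithm for turn-based stochastic mean-payoff games has recently been announced \cite{OpenAI}. Lower bounds for arbitrary liftings are known in combinatorial optimization \cite{Yannakakis,CLRS,LRS}, where the data enter the objective and the size of the constraint system is counted. Here the data enter the constraint matrix, and infinitely many constraints are allowed. We know of no earlier lower bound for arbitrary liftings in this setting.

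Our results are as follows.
\begin{itemize}
\item We answer both questions in the negative. Let the auxiliary variables be \emph{any} Borel functions of the values and the selection, fixed before the rewards and the discount factor. Impose \emph{all} inequalities that are affine in the rewards and valid for the disjunctive program. For one family of problems, $2^{\Omega(M)}$ variables are needed to improve on the trivial bound by a constant at all horizons (Theorem~\ref{th:main}). No complexity assumption is used.
\item The result is sharp in two respects (Proposition~\ref{pr:upper}). Balas's enumeration of the selections is exact with $2^{O(M)}$ variables. If the horizon is bounded in advance, $O(M)$ variables give any prescribed accuracy.
\item If the variables are polynomial in the values, of degree at most a small multiple of $M$, and arbitrary in the selection, the hard instances have polynomial bit length (Theorem~\ref{th:poly}).
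\end{itemize}
These are statements about formulations. They do not imply that the lower bound is hard to compute by other means.

Section~\ref{sec:sdp} defines the bounding programs and their liftings. Section~\ref{sec:bounds} states what lifting can and cannot achieve. Section~\ref{sec:routing} introduces a routing problem and uses it to prove the two theorems, and Section~\ref{sec:con} concludes. Three claims with longer proofs are established in the Appendix.

\section{Stochastic Dynamic Programming}
\label{sec:sdp}

Consider a finite MDP with discount factor $\lambda\in[0,1)$, horizon $H=1/(1-\lambda)$ and optimal value function $V^*$. Its states are divided into partitions $\mathcal S_1,\dots,\mathcal S_M$, and the states of one partition have the same controls. An \emph{option} is a pair $e=(x,u)$ of a state and a control, and $\mathcal E$ is the set of options. Let $i(e)$ be the index of the partition containing $x$, and let $r_e$ be the reward. Let $P_e$ be the row vector of probabilities of moving to each of the $M$ partitions. The data other than $r$ and $\lambda$ form the \emph{transition structure}.

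The \emph{slack} of an option at $w\in\R^M$ is
\[
g_e(w)=w(i(e))-r_e-\lambda P_ew .
\]
Fix a probability vector $c\in\R^M$. The upper bounding LP of \cite{Park} minimizes $c^Tw$ subject to $g_e(w)\ge0$ for all $e$.

For the lower bound, a \emph{selection} $\sigma$ assigns a state $\sigma(i,u)\in\mathcal S_i$ to each partition $i$ and each of its controls $u$. The options $(\sigma(i,u),u)$ are called \emph{active}. Let $\Sigma$ be the set of selections. The disjunctive program of \cite{Park} is
\begin{equation}
\label{eq:NLP}
NLP:=\min_{\sigma,w}\ c^Tw\quad\text{subject to}\quad g_e(w)\ge0\ \text{ for all $e$ active under $\sigma$}.
\end{equation}
We record the standard description of its solution.

\begin{lemma}
\label{lem:least}
Let $w^*$ be the fixed point of
\[
(Tw)(i)=\max_u\min_{x\in\mathcal S_i}\{r_{(x,u)}+\lambda P_{(x,u)}w\}.
\]
Every feasible $w$ in \eqref{eq:NLP} satisfies $w\ge w^*$. Moreover, $NLP=c^Tw^*$, and $w^*(i)\le V^*(x)$ for all $x\in\mathcal S_i$.
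\end{lemma}

\begin{proof}
A vector $w$ is feasible for some selection exactly when $w\ge Tw$. Since $T$ is a monotone contraction, iteration gives $w\ge w^*$, and $w^*$ is itself feasible. Bellman's equation shows that the vector with entries $\min_{x\in\mathcal S_i}V^*(x)$ is feasible.
\end{proof}

\subsection{Lifted Linear Programs}

We consider rewards in $[-4,4]$ for which $w^*\in[0,1]^M$, and we let the relaxation use both ranges. The trivial lower bound is thus $0$.

\begin{definition}
A \emph{lifting of dimension $K$} is a Borel map $\varphi:\Sigma\times[0,1]^M\to\R^K$ whose first $M+1$ coordinates are $(1,w)$. It has \emph{degree at most $d$} if, for each fixed $\sigma$, its coordinates are polynomials in $w$ of degree at most $d$. For $z\in\R^K$, we write $(z_0,w_z)$ for the first $M+1$ coordinates.
\end{definition}

\begin{definition}
Fix $\lambda$, and let $h_0$ and $h_e$, $e\in\mathcal E$, be vectors in $\R^K$. The inequality
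\begin{equation}
\label{eq:valid}
\Big(h_0+\sum_{e\in\mathcal E}r_eh_e\Big)^Tz\ge0
\end{equation}
is \emph{valid} if it holds at $z=\varphi(\sigma,w)$ whenever $r\in[-4,4]^{\mathcal E}$, $w\in[0,1]^M$, and $(\sigma,w)$ is feasible in \eqref{eq:NLP} for the rewards $r$.
\end{definition}

For given rewards, the strongest reward-affine relaxation in the variables $\varphi$ is
\[
LLP(\varphi):=\inf\ c^Tw_z\quad\text{subject to}\quad z_0=1\ \text{ and all valid inequalities \eqref{eq:valid}}.
\]
Clearly $0\le LLP(\varphi)\le NLP$.

\begin{remark}
The number of inequalities and the size of their coefficients are unrestricted. So is their dependence on $\lambda$ and on the transition structure. A constraint $A(r)z\in\mathcal K$, with $A$ affine in $r$ and $\mathcal K$ a closed convex cone, is a family of inequalities \eqref{eq:valid}. Semidefinite relaxations are therefore included. So is every linear inequality satisfied by the image of $\varphi$, even if it is hard to recognize.
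\end{remark}

\begin{remark}
\label{rem:hier}
Let $s_e$ be the indicator that $e$ is active. The standard hierarchies \cite{LS,SA,Lasserre} take for $\varphi$ the monomials of bounded degree in $(s,w)$. They multiply the constraints $s_eg_e\ge0$, or their big-$M$ forms, by non-negative polynomials. The resulting inequalities are valid in the sense above. Products of several slacks are treated in Remark~\ref{rem:products}.
\end{remark}

\section{Bounds using Lifting}
\label{sec:bounds}

\subsection{Two Liftings that Succeed}

The first lifting below is that of Balas \cite{Balas}. The second adapts the idea of exponentiating the values \cite{Schewe}.

\begin{proposition}
\label{pr:upper}
For every transition structure the following hold.
\begin{enumerate}
\item[(a)] There is a lifting of dimension $(M+1)(|\Sigma|+1)$ such that $LLP(\varphi)=NLP$ for all $\lambda$ and $r$.
\item[(b)] For every $\kappa>0$ there is a lifting of dimension $1+M+3|\mathcal E|$ such that, for all $\lambda$ and $r$,
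\[
LLP(\varphi)\ge NLP-(H\ln M+M)/\kappa .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Add the coordinates $\one\{\sigma=\sigma'\}(1,w)$ for each $\sigma'\in\Sigma$. Let $(p_{\sigma'},w_{\sigma'})$ be the corresponding block of a feasible $z$. Valid inequalities give
\[
0\le w_{\sigma'}\le p_{\sigma'}\one,\qquad \sum_{\sigma'}p_{\sigma'}=1,\qquad \sum_{\sigma'}w_{\sigma'}=w_z .
\]
They also make $w_{\sigma'}/p_{\sigma'}$ feasible in \eqref{eq:NLP} when $p_{\sigma'}>0$. Lemma~\ref{lem:least} gives $w_z\ge w^*$.

(b) Put $\chi_e=s_e\exp(-\kappa w(i(e)))$, and add the coordinates $\chi_e$, $\chi_ew(i(e))$ and $\chi_eP_ew$. Each inequality $\chi_eg_e\ge0$ is valid. Let $u_i$ attain the maximum in $(Tw^*)(i)$, and put
\[
\Gamma=\sum_i\sum_{x\in\mathcal S_i}\exp(\kappa w^*(i))\,\chi_{(x,u_i)}\,g_{(x,u_i)} .
\]
At the given rewards, $\Gamma$ is a linear function of $\varphi$. This linear function is non-negative at every feasible $z$.

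Now fix any $(\sigma,w)$. Let $y=w^*-w$, $m=\max_iy(i)$, $Z=\sum_i\exp(\kappa y(i))$ and $\epsilon=H\ln M/\kappa$. For each $i$, exactly one option $e=(x,u_i)$ is active. Since $g_e(w^*)\le0$, it satisfies $g_e(w)\le\lambda m-y(i)$. The mean of $y$ under the weights $\exp(\kappa y(i))/Z$ is at least $m-\ln M/\kappa$. Hence
\[
\Gamma\le-(1-\lambda)Z(m-\epsilon).
\]
If $m\ge\epsilon$, then $Z\ge\exp(\kappa\epsilon)$. If $m<\epsilon$, then $Z(\epsilon-m)\le M\exp(\kappa\epsilon)/\kappa$. Since $m\ge c^Ty$, in both cases
\[
\Gamma\le-(1-\lambda)\exp(\kappa\epsilon)\,\big(c^Tw^*-c^Tw-\epsilon-M/\kappa\big).
\]
With its coefficients frozen at the given rewards, this linear inequality holds on the whole image of $\varphi$. It is therefore valid. Combining it with $\Gamma\ge0$ proves (b).
\end{proof}

\begin{remark}
Park et al.\ estimate that the convex hull in Balas's method needs a number of variables quadratic in $M$. With boundedly many options per partition, a count of this order arises when each disjunction is convexified separately. That gives a lifting of degree one, and the theorems below show that it can be far from exact. The exact construction in (a) has a block for each \emph{joint} selection.
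\end{remark}

\subsection{Lower Bound for the Dimension of a Lifting}

The first lifting is exponentially large, and the guarantee for the second deteriorates with the horizon. Our main result is that every lifting must either be exponentially large or fail at long horizons.

\begin{theorem}
\label{th:main}
There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $n$, there is a transition structure with $M=21n$ partitions, $20$ options per partition and transition probabilities in $\{0,\frac12,1\}$, for which the following holds.

Let $\delta\in(0,\frac12)$, and let $\varphi$ be any lifting of dimension $K\le2^{c_0M}$. Then there is $\lambda_0<1$, depending on $\varphi$ and $\delta$, such that every $\lambda\in[\lambda_0,1)$ admits rewards $r\in[-2,1]^{\mathcal E}$ with $w^*\in[1-\delta,1]^M$ and
\[
LLP(\varphi)\le\delta,\qquad NLP\ge1-\delta
\]
for every probability vector $c$.
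\end{theorem}

In this structure $|\Sigma|=20^n$. Together with Proposition~\ref{pr:upper}(a), the theorem shows that the least dimension of a lifting that serves all rewards and horizons is $2^{\Theta(M)}$. This holds whether one asks for exactness or only for a fixed error smaller than $1$.

By Proposition~\ref{pr:upper}(b), the threshold $\lambda_0$ cannot be bounded in terms of $K$, $M$ and $\delta$ alone. It can be bounded when the dependence on the values is polynomial.

\begin{theorem}
\label{th:poly}
Suppose that the lifting in Theorem~\ref{th:main} also has degree at most $c_0M$. Then one may take
\[
1-\lambda_0=(\delta\,2^{-M})^{C_0M^2}
\]
for an absolute constant $C_0$. The rewards may be taken from the two values $(1-\lambda)(1-\delta)$ and $(1-\lambda)(1-\delta)-1$.
\end{theorem}

The dependence on the selection remains arbitrary in Theorem~\ref{th:poly}. The hierarchies of Remark~\ref{rem:hier}, up to a degree linear in $M$, are a special case. Both theorems are proved in the next section.

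\section{Routing Problem}
\label{sec:routing}

In the hard problem, a vehicle moves through a sparse network. At each node the selection proposes a label, and the controller must answer with an exit. The rewards specify which exit answers which label. The lifting sees the whole selection, but it was fixed without knowing this correspondence.

\subsection{Problem Statement}

Let $q=20$. The network has nodes $v=1,\dots,n$. Each node has $q$ \emph{exits}, indexed by $u\in\Z_q$. Exit $u$ consists of two arcs from $v$, and $N(v,u)$ is the set of their heads. Loops and parallel arcs are allowed. With $\alpha=(9\cdot4^q)^{-2}$, we require the following sparsity property.
\begin{quote}
(S)\quad If $A$ is a set of nodes with $1\le|A|\le\alpha n$, then fewer than $\frac32|A|$ arcs have both ends in $A$.
\end{quote}
To see that such a network exists, choose all heads independently and uniformly. The probability that some set of size $s\le\alpha n$ violates (S) is at most
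\[
(3n/s)^s\,2^{2qs}\,(s/n)^{3s/2}\le3^{-s}.
\]
These bounds sum to less than $1$. Fix such a network, and put $D=\lfloor\alpha n/4\rfloor$.

Each node $v$ contributes $q+1$ partitions:
\begin{itemize}
\item The partition $[v]$ has $q$ states, labeled by $k\in\Z_q$, and one control. State $k$ moves to $[v,k]$.
\item The partition $[v,k]$ has one state and $q$ controls. Control $u$ picks one of the two arcs of exit $u$ by a fair coin. If its head is $v'$, the system moves to the state of $[v']$ labeled $0$.
\end{itemize}
Thus $M=21n$, and a selection is a vector $\sigma\in\Sigma=\Z_q^n$.

The rewards depend on a \emph{key} $a\in\Z_q^n$, a base point $w^0\in[0,\frac12]^M$ and a number $\eta\in(0,\frac12]$. Control $u$ at $[v,k]$ is \emph{penalized} unless $u=k+a_v$. No other option is penalized. Set
\begin{equation}
\label{eq:rewards}
r_e=w^0(i(e))-\lambda P_ew^0+\eta-\one\{e\text{ is penalized}\}\ \in[-2,1].
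\end{equation}
The first two terms are a shaping by the potential $w^0$, as in \cite{NHR}. The slacks satisfy
\begin{equation}
\label{eq:slack}
g_e(w^0+t)=t(i(e))-\lambda P_et-\eta+\one\{e\text{ is penalized}\}.
\end{equation}
At $t=\eta H\one$, every unpenalized option has slack $0$ and every penalized option has slack $1$. Hence
\begin{equation}
\label{eq:wstar}
w^*=w^0+\eta H\one .
\end{equation}
The same observation gives $V^*(x)=w^*(i)$ for $x\in\mathcal S_i$. The aggregation is exact, so any loss is due to the relaxation.

Given $\sigma$ and $a$, each partition has exactly one option that is both active and unpenalized. Let $P_{\sigma,a}$ be the transition matrix formed by these options. In this chain, node $v$ is left through exit $\sigma_v+a_v$.

\subsection{Structure associated with the Routing Problem}

Say that $b\in\Z_q^n$ \emph{shields} a node set $A$ if $|A|\le4D$ and $N(v,b_v)\cap A=\emptyset$ for all $v\notin A$. For node sets $J$ and $A$, define
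\begin{align*}
\mathcal C_J&=\{b\in\Z_q^n:\ b\text{ shields some set containing }J\},\\
I(\sigma,A)&=\{[v]:v\in A\}\ \cup\ \{[v,k]:v\in A\text{ or }k\ne\sigma_v\}.
\end{align*}
For a set $I$ of partitions, we identify $\R^I$ with the vectors in $\R^M$ that vanish outside $I$.

\begin{lemma}
\label{lem:exit}
Suppose that $\sigma+a$ shields $A$, and let $I=I(\sigma,A)$. The chain $P_{\sigma,a}$ never enters $I$ from outside. The vector $\tau\in\R^I$ of expected times to leave $I$ satisfies
\[
1\le\tau\le2^M\quad\text{and}\quad\tau-P_{\sigma,a}\tau=1\qquad\text{on }I.
\]
\end{lemma}

\begin{proof}
The partitions outside $I$ are $[v]$ and $[v,\sigma_v]$ for $v\notin A$. This gives the first assertion.

Suppose that from some node of $A$ the chain could not reach a node outside $A$. The reachable nodes would form a set $A'\subseteq A$ containing both ends of at least $2|A'|$ arcs, contrary to (S). So from every partition in $I$ there is a path out of $I$ with at most $2n+1$ steps and at most $n+1$ coin tosses. Hence $\tau\le(2n+1)2^{n+1}\le2^M$. The equation follows by conditioning on the first step.
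\end{proof}

We will obtain a feasible point of the relaxation by averaging the lifts of slightly infeasible points. Potechin \cite{Potechin} uses an average over infeasible assignments in a related way for the ordering principle. The next lemma gives a condition under which no valid inequality detects the violations.

\begin{lemma}
\label{lem:average}
Fix $a$ and $w^0$, and let $\gamma\in(0,\frac12]$ and $C\ge1$. Let $(\sigma,t)$ be a random pair taking finitely many values in $\Sigma\times[0,\frac12]^M$. Suppose that for every partition $i$:
\begin{enumerate}
\item[(i)] $t(i)-(P_{\sigma,a}t)(i)\ge\gamma\,\one\{t(i)>0\}$ for every value of $(\sigma,t)$;
\item[(ii)] $\E|F|\le C\,\E\big[|F|\,\one\{t(i)>0\}\big]$ for every $F=h^T\varphi(\sigma,w^0+t)$ with $h\in\R^K$.
\end{enumerate}
If $\eta\le\gamma/C$, then for every $\lambda$ the point $z=\E\,\varphi(\sigma,w^0+t)$ is feasible in $LLP(\varphi)$ for the rewards \eqref{eq:rewards}.
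\end{lemma}

\begin{proof}
Take a valid inequality \eqref{eq:valid}. Fix a value of $(\sigma,t)$, and evaluate the left side at $\varphi(\sigma,w^0+t)$. Each slack $g_e$ is a constant in $[-1,1]$ minus $r_e$. As a function of the rewards, the left side can therefore be written as
\[
F_0+\sum_eF_eg_e,\qquad F_e=-h_e^T\varphi(\sigma,w^0+t),
\]
where $F_0$ does not depend on $r$. As $r$ ranges over $[-4,4]^{\mathcal E}$, the slack vector covers $[-3,3]^{\mathcal E}$.

Let $\mathcal B$ be the set of options that are inactive or have $F_e<0$. Choose $g_e=-3\,\mathrm{sign}(F_e)$ for $e\in\mathcal B$, and $g_e=0$ otherwise. All active slacks are then non-negative, so validity gives
\[
F_0\ge3\sum_{e\in\mathcal B}|F_e| .
\]

Now return to the rewards \eqref{eq:rewards}. By \eqref{eq:slack} we have $|g_e|\le2$. The left side is therefore at least
\[
\sum_{e\in\mathcal B}|F_e|+\sum_{e\notin\mathcal B}|F_e|\,g_e .
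\]
Penalized options have $g_e\ge0$. By (i), active unpenalized options have $g_e\ge\gamma\one\{t(i(e))>0\}-\eta$. So the left side is at least
\[
\sum_{e\text{ unpenalized}}|F_e|\big(\gamma\,\one\{t(i(e))>0\}-\eta\big).
\]
By (ii), each term has non-negative expectation. The inequality thus holds at $z$.
\end{proof}

To arrange condition (ii) we need three claims, which are proved in the Appendix. The first says that near a typical point, any lifting of dimension $K$ is spanned by variations of at most $\log_2K$ values at a time. It is a measurable counterpart of the fact that a polynomial with few independent partial derivatives has a monomial with few variables \cite{FS}.

\begin{claim}
\label{cl:regular}
Let $\varphi$ be a lifting of dimension $K$, and let $Q\subset[0,1]^M$ be a non-empty open box. There are a point $w^0\in Q$ and non-zero subspaces $W(\sigma,I)\subseteq\R^K$, one for each selection $\sigma$ and each set $I$ of partitions, such that:
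\begin{enumerate}
\item[(a)] $W(\sigma,I')\subseteq W(\sigma,I)$ whenever $I'\subseteq I$;
\item[(b)] $W(\sigma,I)$ is the sum of the spaces $W(\sigma,I')$ with $I'\subseteq I$ and $|I'|\le\log_2K$;
\item[(c)] for every non-empty $I$, every non-empty open cone in $\R^I$ and every $\rho>0$, there are finitely many $t$ in the cone, with $\|t\|_\infty<\rho$, for which the span of the vectors $\varphi(\sigma,w^0+t)$ equals $W(\sigma,I)$.
\end{enumerate}
\end{claim}

The second claim gives $\mathcal C_J$ a signed version of the small-bias property of \cite{NN}. We use the Fourier transform $\hat\nu(\xi)=\sum_b\nu(b)\exp(2\pi\mathrm i\,\xi\cdot b/q)$.

\begin{claim}
\label{cl:bias}
Let $D\ge1$ and $|J|\le D$. There is a real function $\nu$ on $\Z_q^n$, supported on $\mathcal C_J$, such that
\[
\sum_b\nu(b)=1,\qquad\sum_b|\nu(b)|\le3^n,\qquad|\hat\nu(\xi)|\le2^{-D}\quad\text{for all }\xi\ne0 .
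\]
\end{claim}

The third claim uses the second to choose the key.

\begin{claim}
\label{cl:key}
Let $\mathcal J$ be a family of at most $L$ node sets, each of size at most $D$. For each $\sigma\in\Sigma$, let $W_1(\sigma),\dots,W_L(\sigma)$ be non-zero subspaces of $\R^K$. Suppose that $8K^3L^2<2^D$.

Then there are a non-empty set $B\subseteq\Sigma$, a key $a$, and an inner product on each space $T_j=\sum_{\sigma\in B}W_j(\sigma)$, with the following property. For every $j$, every $J\in\mathcal J$ and every $f\in T_j$, there are $\sigma\in B$ and a unit vector $p\in W_j(\sigma)$ such that
\[
\sigma+a\in\mathcal C_J\qquad\text{and}\qquad|\langle f,p\rangle|\ge3^{-n}\|f\| .
\]
In particular, the spaces $W_j(\sigma)$ with $\sigma\in B$ and $\sigma+a\in\mathcal C_J$ span $T_j$.
\end{claim}

We now fix the constant $c_0$. Put $d=\lfloor c_0M\rfloor$. Let $\mathcal J$ consist of all node sets of size at most $d+1$, and put
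\[
L=|\mathcal J|,\qquad \bar K=2^{c_0M}\binom{M+d}{d}.
\]
For large $n$, both $\log L$ and $\log\bar K$ are $O(c_0\log(1/c_0)\,n)$, with an absolute implied constant. Since $D=\lfloor\alpha n/4\rfloor$, we can choose $c_0>0$ so that, for all large $n$,
\begin{equation}
\label{eq:param}
1\le d<D\qquad\text{and}\qquad8\bar K^3L^2<2^D .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
At $w^0$, every unpenalized constraint is violated by $\eta$. Raising the values on a shielded set repairs the constraints there and leaves the other active unpenalized constraints unchanged. We show that, for each partition, the points at which it has been repaired span the same lifted space as all the points together. The proof has four steps.

\begin{enumerate}
\item \emph{The base point and the key.} Apply Claim~\ref{cl:regular} with $Q=(0,\delta/2)^M$. Then apply Claim~\ref{cl:key} to the spaces
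\[
W_J(\sigma)=W(\sigma,I(\sigma,J)),\qquad J\in\mathcal J .
\]
These spaces do not depend on the key, and \eqref{eq:param} gives the hypotheses. We obtain $w^0$, $B$, $a$ and the spaces $T_J$.

\item \emph{The points.} Take $\sigma\in B$ and a set $A$ shielded by $\sigma+a$, and let $I=I(\sigma,A)$. By Lemma~\ref{lem:exit}, the open cone
\[
\{t\in\R^I:\ t>0\text{ and }t>P_{\sigma,a}t\text{ on }I\}
\]
is non-empty. By Claim~\ref{cl:regular}(c), it contains finitely many $t$ with $\|t\|_\infty<\delta/2$ whose lifts $\varphi(\sigma,w^0+t)$ span $W(\sigma,I)$.

Let $\Omega$ be the set of all pairs $(\sigma,t)$ obtained in this way, over all $\sigma$ and $A$. Give $\Omega$ the uniform distribution. Outside $I$ we have $t=P_{\sigma,a}t=0$. Since $\Omega$ is finite, condition (i) of Lemma~\ref{lem:average} holds for some $\gamma\in(0,\frac12]$.

\item \emph{The spans.} Consider a set $I'$ of at most $d$ partitions, and let $J$ be the set of their nodes. Then $|J|\le d$, and $I'\subseteq I(\sigma,J)$ for every $\sigma$. By Claim~\ref{cl:regular}(a) and (b), the lift of every point of $\Omega$ therefore lies in $\sum_{|J|\le d}T_J$.

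Fix a partition $i$, belonging to node $v$, and a set $J$ with $|J|\le d$. By Claim~\ref{cl:key}, $T_J$ is spanned by the spaces $W_J(\sigma)$ with $\sigma\in B$ and $\sigma+a\in\mathcal C_{J\cup\{v\}}$. For each such $\sigma$, the vector $\sigma+a$ shields some $A\supseteq J\cup\{v\}$, and
\[
W_J(\sigma)\subseteq W(\sigma,I(\sigma,A)).
\]
The space on the right is spanned by lifts of points of $\Omega$ with $t(i)>0$.

The points with $t(i)>0$ thus have the same lifted span as all of $\Omega$. The two expectations in condition (ii) are then seminorms of $h\in\R^K$ with the same kernel. Hence (ii) holds, for all $i$, with some finite $C\ge1$.

\item \emph{The discount factor.} Nothing so far depends on $\lambda$. Put $\lambda_0=1-\gamma/C$. For $\lambda\in[\lambda_0,1)$, take $\eta=(1-\lambda)(1-\delta)$ in \eqref{eq:rewards}. By \eqref{eq:wstar}, $w^*\in[1-\delta,1]^M$. By Lemma~\ref{lem:average}, the relaxation has a feasible point with $w_z=w^0+\E t\le\delta\one$. \qedhere
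\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
We make $\gamma$ and $C$ explicit. Take $w^0=0$. Let $\psi(\sigma)$ list all coefficients of all coordinates of the polynomial map $\varphi(\sigma,\cdot)$. This vector is non-zero and has at most $\bar K$ entries. Apply Claim~\ref{cl:key} with every $W_j(\sigma)$ equal to the line through $\psi(\sigma)$. We obtain $B$, $a$ and an inner product on the span of $\psi(B)$.

Put $\rho=\delta2^{-M-1}$. For each $\sigma\in B$ and each $A$ shielded by $\sigma+a$, let $\tau$ be as in Lemma~\ref{lem:exit}. Take the grid of points
\[
t=\rho(\tau+y),\qquad y\in\Big\{0,\frac1{2d},\frac2{2d},\dots,\frac12\Big\}^{I(\sigma,A)} .
\]
These points satisfy $0\le t\le\delta\one$, and condition (i) of Lemma~\ref{lem:average} holds with $\gamma=\rho/2$. There are at most $(2q)^n(d+1)^M$ pairs $(\sigma,t)$. Give each a probability proportional to $1/\|\psi(\sigma)\|$.

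For $\sigma\in B$, any linear function of the lifting has the form
\[
F(\sigma,t)=\sum_{|\beta|\le d}\langle f_\beta,\psi(\sigma)\rangle\,t^\beta .
\]
Let $\beta$ maximize $\|f_\beta\|$, and call the maximum $\Phi$. There are at most $4^M$ monomials, so $|F|/\|\psi(\sigma)\|\le4^M\Phi$ at every point.

Fix a partition $i$. Let $J\in\mathcal J$ consist of the node of $i$ and the nodes of the partitions that occur in $t^\beta$. Claim~\ref{cl:key} gives $\sigma\in B$, and a set $A\supseteq J$ shielded by $\sigma+a$, such that
\[
|\langle f_\beta,\psi(\sigma)\rangle|\ge3^{-n}\Phi\,\|\psi(\sigma)\| .
\]
The inner product on the left is a coefficient of the restriction of $F(\sigma,\cdot)$ to $\R^{I(\sigma,A)}$.

In each coordinate, the grid has $d+1$ values in $[0,1]$ with spacing $\rho/(2d)$. Its one-variable Lagrange polynomials therefore have coefficients at most $(4d/\rho)^d$ in absolute value. By interpolation on the product grid, some grid point has
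\[
|F|/\|\psi(\sigma)\|\ge3^{-n}\Phi\,\big((d+1)(4d/\rho)^d\big)^{-M}.
\]
This point has $t(i)>0$. So condition (ii) holds with
\[
C=(2q)^n(d+1)^{2M}\,4^M\,3^n\,(4d/\rho)^{dM}=(2^M/\delta)^{O(M^2)} .
\]
Step 4 of the preceding proof completes the argument.
\end{proof}

\begin{remark}
\label{rem:products}
Some relaxations also use inequalities $F\,g_{e_1}\cdots g_{e_k}\ge0$. Here $F(\sigma,w)\ge0$ vanishes unless all the $e_j$ are active, and the product is a linear function of $\varphi$ for every $r$. These inequalities are not affine in $r$, but the point $z$ of Lemma~\ref{lem:average} satisfies them if $\eta\le\gamma/(2kC)$.

To see this, put $\bar g_e=g_e+2\eta$. For active $e$ we have $\bar g_e\ge|g_e|$ and $\bar g_e\ge\gamma\one\{t(i(e))>0\}$. The function $F_j=F\prod_{l\ne j}\bar g_{e_l}$ is a multiple of a derivative of the product with respect to the rewards, taken at $r-2\eta\one$. It is therefore linear in $\varphi$. Telescoping gives
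\[
F\,g_{e_1}\cdots g_{e_k}\ge\sum_{j=1}^k\big(\bar g_{e_j}/k-2\eta\big)F_j ,
\]
and the right side has non-negative mean by (ii). Both theorems thus allow products of at most $k$ slacks, once $1-\lambda_0$ is divided by $2k$.
\end{remark}

\begin{remark}
The definition of validity and Lemma~\ref{lem:average} also apply at $\lambda=1$, which corresponds to the average reward criterion. For $\lambda=1$ and the rewards \eqref{eq:rewards}, the constraints of \eqref{eq:NLP} have no solution: by \eqref{eq:slack}, one of them fails at any partition that minimizes $w-w^0$. Yet the relaxation is feasible for small $\eta>0$. So at $\lambda=1$, no lifting of dimension at most $2^{c_0M}$ gives a reward-affine relaxation that detects infeasibility for all rewards.
\end{remark}

\section{Conclusions}
\label{sec:con}

The two aggregation bounds differ sharply as optimization problems. The upper bound has an exact LP in $M$ variables for all rewards and discount factors. For the lower bound, a reward-affine relaxation with one set of variables for all rewards and discount factors needs $2^{\Omega(M)}$ variables in the worst case, whichever Borel functions those variables represent. A small formulation of this kind, such as the one found for perimeter patrol in \cite{Park}, must therefore rely on special structure.

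The result is asymptotic, and our constant $c_0$ is very small. It concerns relaxations that are valid on the whole feasible set of the disjunctive program within the value range. It does not cover auxiliary variables that depend on the rewards, or cuts derived from optimality conditions such as complementarity. Whether such cuts permit a subexponential lifting is open. It is also open whether the linear exponent persists for deterministic transitions.

\appendix
\section{Proofs of the Claims in Section~\ref{sec:routing}}

\subsection{Choice of the Base Point}

\begin{proof}[Proof of Claim~\ref{cl:regular}]
Let $E\subseteq Q$ be a Borel set of positive measure. The \emph{$I$-fiber} of $w\in E$ is $E\cap(w+\R^I)$. It carries $|I|$-dimensional Lebesgue measure, or a unit mass if $I=\emptyset$. Let $W_E(\sigma,I;w)$ be the smallest subspace that contains $\varphi(\sigma,w')$ for almost every $w'$ in this fiber.

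This subspace is the range of the matrix $\int\varphi\varphi^T/|\varphi|^2$, with the integral taken over the fiber. By Fubini's theorem, the matrix is a Borel function of $w$. Conditions on the dimensions of these subspaces and of their sums therefore define Borel sets.

Let $m_E(\sigma,I)$ be the essential supremum of $\dim W_E(\sigma,I;w)$ over $w\in E$. These positive integers cannot increase when $E$ shrinks. Choose $E$ to minimize their sum over all $\sigma$ and $I$. Then
\begin{equation}
\label{eq:minimal}
m_{E'}(\sigma,I)=m_E(\sigma,I)\quad\text{for every Borel $E'\subseteq E$ of positive measure.}
\end{equation}
We now omit the subscript $E$, and we omit $\sigma$ when it is fixed. There are finitely many pairs $(\sigma,I)$. It therefore suffices to prove each property for almost every $w^0\in E$, with $W(\sigma,I)=W(\sigma,I;w^0)$.

\medskip\noindent\emph{Step 1: almost every fiber is non-degenerate.}
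Fix $\sigma$ and $I$, and put $m=m(\sigma,I)$. Call an $I$-fiber \emph{degenerate} if the $m$-tuples of its points with linearly dependent images under $\varphi$ have positive measure. Write points as $(x,y)$, where $x$ collects the coordinates in $I$.

Suppose that the degenerate fibers form a set of positive measure. By symmetry among the $m$ points, there is a set of $(y,x_1,\dots,x_m)$ of positive measure on which all $(x_l,y)$ lie in $E$ and
\[
\varphi(x_m,y)\in\mathrm{span}\{\varphi(x_l,y):l<m\}.
\]
By Fubini's theorem, we can fix $x_1,\dots,x_{m-1}$ so that
\[
E'=\big\{(x,y)\in E:\ \varphi(x,y)\in\mathrm{span}\{\varphi(x_l,y):l<m\}\big\}
\]
has positive measure. But $m_{E'}(\sigma,I)\le m-1$, contrary to \eqref{eq:minimal}.

There is thus a Borel set $E_0\subseteq E$ of full measure such that, for all $w\in E_0$, all $\sigma$ and all $I$:
\begin{itemize}
\item the $I$-fiber of $w$ has positive measure and is non-degenerate;
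\item $\dim W(\sigma,I;w)\le m(\sigma,I)$ and $\varphi(\sigma,w)\in W(\sigma,I;w)$.
\end{itemize}
For $w\in E_0$ it follows that
\begin{equation}
\label{eq:irred}
\text{every proper subspace of $W(I;w)$ has a null preimage in the $I$-fiber of $w$.}
\end{equation}

\medskip\noindent\emph{Step 2: properties (a) and (c).}
By Fubini's theorem and the Lebesgue density theorem, there is a Borel set $E_1\subseteq E_0$ of full measure with the following property. For every $w\in E_1$ and every $I$, almost all of the $I$-fiber of $w$ lies in $E_0$, and $w$ is a density point of that fiber.

Let $w\in E_1$ and $I'\subseteq I$. Almost every $w'$ in the $I'$-fiber of $w$ lies in $E_0$, and so satisfies $\varphi(w')\in W(I;w')=W(I;w)$. This proves (a).

Next take a non-empty open cone in $\R^I$ and $\rho>0$. Since $w$ is a density point, the set of $t$ in the cone with $\|t\|_\infty<\rho$ and $w+t\in E_0$ has positive measure. The vectors $\varphi(w+t)$ for these $t$ lie in $W(I;w)$, and they span it by \eqref{eq:irred}. A finite subfamily also spans it. This proves (c).

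\medskip\noindent\emph{Step 3: property (b).}
Fix $\sigma$ and $I$ with $2^{|I|}>K$. For $w\in E_1$, put
\[
Y(w)=\sum_{j\in I}W(I\setminus\{j\};w)\ \subseteq\ W(I;w).
\]
We show that equality holds almost everywhere. Property (b) then follows by induction on $|I|$.

Suppose that the set $E'\subseteq E_1$ on which the inclusion is strict has positive measure. Choose an $I$-fiber in which $E'$ has positive measure. In the corresponding translate of $\R^I$, choose an axis-parallel cube in which $E'$ has density greater than $1-2^{-|I|}$.

Draw two independent uniform points of the cube. Form the $2^{|I|}$ \emph{corners} by taking each coordinate from one point or the other. Each corner is uniform in the cube, so with positive probability all corners lie in $E'$. Each corner $x$ is also independent of its opposite corner $\bar x$. By \eqref{eq:irred}, almost surely on this event,
\[
\varphi(\bar x)\notin Y(x)\qquad\text{for every corner }x .
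\]
Any corner $x'\ne\bar x$ agrees with $x$ in some coordinate $j\in I$. It therefore lies in the $(I\setminus\{j\})$-fiber of $x$, and
\[
\varphi(x')\in W(I\setminus\{j\};x)\subseteq Y(x).
\]
The image of each corner thus lies outside the span of the images of the others. This gives $2^{|I|}>K$ linearly independent vectors in $\R^K$, a contradiction.
\end{proof}

\subsection{A Signed Measure on the Shielding Vectors}

\begin{proof}[Proof of Claim~\ref{cl:bias}]
We split the uniform measure on $\Z_q^n$ into product measures by a branching procedure. Its first rule is a closure operation of the kind used for expanders in proof complexity \cite{AR}.

The procedure keeps a node set $A$, initially $J$. For each node $v$, it keeps a set $X_v\subseteq\Z_q$, initially empty, and a signed measure $\mu_v$ on $\Z_q$. Nodes may become \emph{marked}. As long as $v$ is unmarked, $\mu_v$ is the uniform probability on $\Z_q\setminus X_v$. Say that exit $u$ of $v$ \emph{meets} $A$ if $N(v,u)\cap A\ne\emptyset$.

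Repeat the first applicable rule below, breaking ties in a fixed order.
\begin{enumerate}
\item If some $v\notin A$ has at least three exits meeting $A$, add $v$ to $A$.
\item If some $v\notin A$ has an exit $u\notin X_v$ meeting $A$, let $\mu'_v$ be uniform on $\Z_q\setminus(X_v\cup\{u\})$, and branch:
\begin{itemize}
\item in one branch, add $u$ to $X_v$ and replace $\mu_v$ by $\mu'_v$;
\item in the other, replace $\mu_v$ by $\mu_v-\mu'_v$, mark $v$, and add $v$ to $A$.
\end{itemize}
\item Otherwise stop at a \emph{complete} leaf.
\end{enumerate}
A branch also stops, at a \emph{truncated} leaf, as soon as $D$ nodes are marked. Each application of rule 1 or 2 enlarges $A$ or some $X_v$, so the tree is finite. The product measures $\bigotimes_v\mu_v$ at the leaves sum to the uniform measure. Let $\nu$ be their sum over the complete leaves.

\medskip\noindent\emph{Support.}
Suppose that along some branch rule 1 is used for the $2D$-th time. At that moment $|A|\le|J|+D+2D\le4D\le\alpha n$. Each use of the rule contributes three arcs with both ends in $A$. There are thus at least $6D\ge\frac32|A|$ such arcs, contrary to (S). So $|A|\le4D$ throughout.

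At a complete leaf, each $\mu_v$ with $v\notin A$ is supported on exits that do not meet $A$. Hence $\nu$ is supported on $\mathcal C_J$.

\medskip\noindent\emph{Mass and norm.}
A marked factor has total mass zero. The truncated leaves therefore have mass zero, and $\nu$ has mass one.

When rule 2 applies to $v$, at most two of its exits meet $A$, and these include all of $X_v$. So $|X_v|\le2$, and each node causes at most two branchings along any path. A leaf is determined by stating, for each node, whether it was marked at its first branching, at its second, or never. There are thus at most $3^n$ leaves. Every factor has $\ell_1$ norm at most $1$, so $\sum_b|\nu(b)|\le3^n$.

\medskip\noindent\emph{Fourier coefficients.}
Let $\xi\ne0$, and let $S=\{v:\xi_v\ne0\}$. The uniform measure has coefficient zero at $\xi$. So $\hat\nu(\xi)$ is minus the sum of $\prod_v\hat\mu_v(\xi_v)$ over the truncated leaves.

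A truncated leaf contributes only if all its $D$ marked nodes lie in $S$. This requires $|S|\ge D$, and at most $3^{|S|}$ leaves qualify. At such a leaf, the factors with $v\notin S$ equal $1$. At a non-zero frequency, the uniform probability on $\Z_q\setminus X$ has a coefficient of modulus at most $|X|/(q-|X|)$. Each factor with $v\in S$, marked or not, therefore has modulus at most $\frac1{19}+\frac2{18}<\frac16$. Hence either $\hat\nu(\xi)=0$, or $|S|\ge D$ and
\[
|\hat\nu(\xi)|\le3^{|S|}\,6^{-|S|}\le2^{-D}.\qedhere
\]
\end{proof}

\subsection{Choice of the Key}

\begin{proof}[Proof of Claim~\ref{cl:key}]
The second step below is an approximate form of the isotropic normalization of Barthe \cite{Barthe} and Forster \cite{Forster}. Combining it with a spectral estimate is Forster's idea.

\medskip\noindent\emph{Step 1: the set $B$.}
Put $\theta=1/(2KL)$ and start with $B=\Sigma$. Suppose that some $T_j$ has a proper subspace containing $W_j(\sigma)$ for all but fewer than $\theta|\Sigma|$ selections $\sigma\in B$. Delete these exceptions from $B$, recompute the spaces, and repeat. Each round reduces $\sum_j\dim T_j$, which is at most $KL$. At least half of $\Sigma$ therefore remains.

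Fix $j$, and put $N=\lceil\theta|\Sigma|/K\rceil$. We can choose $N$ bases of $T_j$ so that each basis vector is taken from some $W_j(\sigma)$ with $\sigma\in B$, and different bases use disjoint sets of selections. Indeed, fewer than $N$ bases use fewer than $\theta|\Sigma|$ selections. By the construction of $B$, the spaces of the remaining selections still span $T_j$.

\medskip\noindent\emph{Step 2: the inner product.}
Fix coordinates on $T_j$. For a positive definite matrix $R$, consider
\[
\Psi(R)=\frac1N\sum_p\ln(p^TRp)-\ln\det R,
\]
where $p$ runs over the vectors of all $N$ bases. Hadamard's inequality, applied to each basis, shows that $\Psi$ is bounded below. Choose $R$ with $\Psi(R)$ within $\frac1{10}$ of the infimum. Use it as the inner product, and rescale each $p$ to unit length. The rescaling changes $\Psi$ only by a constant.

Let $f$ be a unit vector. Passing to the inner product $\langle x,y\rangle+\langle f,x\rangle\langle f,y\rangle$ doubles the determinant. It therefore changes $\Psi$ by at most $\frac1N\sum_p\langle f,p\rangle^2-\ln2$. The change is at least $-\frac1{10}$, so
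\[
\frac1N\sum_p\langle f,p\rangle^2\ge\frac12 .
\]

In orthonormal coordinates, define
\[
G(\sigma)=\frac{|\Sigma|}{N}\sum_{p\text{ taken from }\sigma}pp^T,
\]
with $G(\sigma)=0$ for unused selections. The average $\bar G$ over $\Sigma$ has smallest eigenvalue at least $\frac12$. The trace of each $G(\sigma)$, and hence its Frobenius norm, is at most
\[
K|\Sigma|/N\le K^2/\theta=2K^3L=:\Lambda .
\]

\medskip\noindent\emph{Step 3: the key.}
For $J\in\mathcal J$, take $\nu$ from Claim~\ref{cl:bias}, and put
\[
X(a)=\sum_b\nu(b)\,G(b-a).
\]
Let $a$ be uniform on $\Z_q^n$. Then $\E X(a)=\bar G$. Parseval's identity, applied to each entry, gives
\[
\E\|X(a)-\bar G\|_F^2\le4^{-D}\Lambda^2 .
\]
So $\|X(a)-\bar G\|_F>\frac14$ has probability at most $16\Lambda^24^{-D}$. There are at most $L^2$ pairs $(j,J)$, and
\[
16\Lambda^2L^2\,4^{-D}=\big(8K^3L^2\,2^{-D}\big)^2<1 .
\]
One key therefore gives $\|X(a)-\bar G\|_F\le\frac14$ for all pairs.

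For this key and every $f\in T_j$,
\[
\tfrac14\|f\|^2\le f^TX(a)f\le3^n\Lambda\,\max_p\langle f,p\rangle^2 ,
\]
where the maximum is over the vectors taken from selections $\sigma\in B$ with $\sigma+a\in\mathcal C_J$. Since $4\Lambda<2^D\le2^n$, this maximum is at least $6^{-n}\|f\|^2\ge9^{-n}\|f\|^2$. This proves the claim.
\end{proof}

\end{document}
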